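# A Dichotomy of Risk Measures for Semismooth Newton Methods in Markov Decision Processes with Many Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gargiani, Micheli, Tsiamis and Lygeros studied three semismooth Newton methods for finite risk-averse Markov decision processes and obtained local quadratic convergence for piecewise affine risk measures. We determine when fast convergence survives a large number of actions, for continuous, law-invariant, coherent and semialgebraic risk measures. With finitely many states, each method is locally superlinear for all compact action sets exactly when the set of worst-case distributions depends continuously on the nominal one. CVaR passes this test, while mean-semideviation and expectiles fail it. For every piecewise affine measure that fails it and every discount factor $\gamma$, we construct instances with $O(\log\frac{2}{1-\gamma})$ states and compact action sets on which, from a suitable start, an iteration of risk-averse policy iteration is worth only a constant number of value iterations. The same holds for the method that solves a risk-neutral problem at each step. For $\gamma$ close to one, the third method can cycle arbitrarily near the solution.

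## 1 Introduction

Policy iteration is Newton's method applied to the Bellman equation [3]. In a risk-neutral Markov Decision Process (MDP) with finitely many states, its fast convergence does not rely on having few actions. Bokanowski, Maroso and Zidani [4] proved that it is superlinear for arbitrary compact action sets.

Ruszczyński [2] extended policy iteration to Markov coherent risk measures. Gargiani et al. [1] placed this extension in a family of three semismooth Newton methods:

- SNM I freezes the worst-case distributions and solves a risk-neutral MDP.
- SNM II freezes the greedy policy, and coincides with Ruszczyński's method.
- SNM III freezes both.

For finite action sets they obtain local quadratic convergence when the risk measure is piecewise affine, as Conditional Value at Risk (CVaR) is. They use the Newton interpretation to explain the advantage over value iteration.

The region of fast convergence in [1] depends on the instance. The recent iteration bounds for robust policy iteration [5, 6] grow with the number of actions. Neither says whether the advantage persists when the states are fixed and the actions are many, as when a continuous control is finely discretized. The known exponential lower bounds for policy iteration [7, 8] do not decide this either, because they let the number of states grow.

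We show that the answer depends on the risk measure. Throughout, risk measures are continuous, law-invariant and coherent, and state spaces are finite. Our contributions are the following.

1. A piecewise affine semialgebraic risk measure either has *fixed kinks*, whose positions do not depend on the nominal distribution, or has a *sliding kink*. CVaR is of the first type. Mean-semideviation and expectiles are of the second (Lemma 2).
2. With fixed kinks, for a given number of states and discount factor, SNM I terminates in a bounded number of steps and SNM II reaches relative accuracy $\varepsilon$ in $O(\log\frac1\varepsilon/\log\log\frac1\varepsilon)$ steps. Both bounds are independent of the action sets (Theorem 5).
3. With a sliding kink, the errors of SNM I and SNM II can stay above $\frac12\gamma^{Ck}$ times the initial error, where $C$ depends only on the risk measure. The instances have $O(\log\frac2{1-\gamma})$ states. With compact action sets the bound holds for all $k$, and $N+2$ actions suffice for $k\le N$ (Theorem 8).
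4. With a sliding kink, compact action sets and $\gamma$ near one, SNM III need not be locally convergent (Theorem 9).
5. For semialgebraic risk measures, piecewise affine or not, we characterize local superlinear convergence over all compact action sets (Theorem 11).

SNM III corresponds to the method of Pollatschek and Avi-Itzhak [9], which can cycle in finite games [10]; see also [11]. Our cycles accumulate at the solution. The idea of repeating a pattern at all scales comes from Kummer's Lipschitz counterexample to Newton's method [12]. The difficulty here is that the risk measure is prescribed and its kink may be arbitrarily weak.

Section 2 gives the setting and classifies the risk measures. Section 3 contains the upper bounds. Sections 4–6 develop the lower bounds for sliding kinks, and Section 7 drops piecewise affinity. Section 8 discusses iteration counts and the size of the examples.

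### Notation

We write $\mathbb S^n$ for the probability simplex in $\mathbb R^n$, $e$ for the all-ones vector, $e_1$ for the first unit vector and $\|\cdot\|$ for the infinity norm. We set $x_\pm=\max\{\pm x,0\}$. Inequalities between vectors or matrices are entrywise. For iterates $v_k$ and solution $v^*$, the error is $E_k=\|v_k-v^*\|$. Finally, $\Gamma=\gamma^2$.

## 2 Risk-Averse Markov Decision Processes

An MDP has states $1,\dots,n$, a discount factor $\gamma\in(0,1)$, and nonempty compact action sets $\mathcal A(i)\subset\mathbb R\times\mathbb S^n$. An action $(g,p)$ consists of a stage cost and a nominal transition distribution. The MDP is *finite* if all $\mathcal A(i)$ are finite.

A *risk measure* is a family of continuous maps $\chi:\mathbb R^n\times\mathbb S^n\to\mathbb R$, one for each $n$, with two properties.

- **Coherence.** $\chi(v,p)=\max_{q\in\mathcal P(p)}\langle q,v\rangle$ for a compact convex set $\mathcal P(p)\subseteq\mathbb S^n$.
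- **Law invariance.** $\chi(v,p)$ depends only on the law of $v$ under $p$, also across different $n$.

The maximizers $q$ are the *worst-case distributions*. They form the subdifferential $\partial\chi(v,p)$ with respect to $v$.

A policy $\pi$ selects an action $(g_i,p_i)\in\mathcal A(i)$ at each state. The Bellman operators are
$$(D_\pi v)(i)=g_i+\gamma\chi(v,p_i),\qquad Dv=\min_\pi D_\pi v .$$
They are monotone $\gamma$-contractions, with fixed points $v^\pi$ and $v^*$. A policy is *greedy* at $v$ if $D_\pi v=Dv$.

We call $\chi$ *piecewise affine* if every $\chi(\cdot,p)$ is. This is also the class of piecewise continuously differentiable measures considered in [1], because $\chi(\cdot,p)$ equals its directional derivative at the origin. We call $\chi$ *semialgebraic* if its graph is semialgebraic for every $n$. The standard facts on semialgebraic sets used below are in [14].

**Definition 1.** The measure $\chi$ has *fixed kinks* if, for every $n$, there are finitely many hyperplanes in $\mathbb R^n$ such that every $\chi(\cdot,p)$ is linear on each closed cell of their arrangement.

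It has a *sliding kink* if there are $d$, $w\in\mathbb R^d$, $r>0$ and continuous functions $p_t\in\mathbb S^d$ and $\alpha_t<\beta_t$ such that, for $|x|,|t|\le r$,
$$\chi(w+xe_1,p_t)=\chi(w+te_1,p_t)+\max\{\alpha_t(x-t),\ \beta_t(x-t)\}.\tag{1}$$

Coherence gives $0\le\alpha_0<\beta_0\le1$.

CVaR and all other spectral risk measures have fixed kinks, on the hyperplanes $v(i)=v(j)$. The next two measures are piecewise affine and semialgebraic, and satisfy (1) with $w=(0,1,-1)$.

*Mean-semideviation* is $\chi(v,p)=\langle p,v\rangle+c\langle p,(v-\langle p,v\rangle e)_+\rangle$ with $c\in(0,1]$. For $p_t=(\frac12,\frac{1+t}4,\frac{1-t}4)$ the mean of $w+xe_1$ is $(x+t)/2$. This gives $\alpha_t=\frac12-\frac{c(1+t)}8$ and $\beta_t=\alpha_t+\frac c4$.

The *expectile* of level $\tau\in(\frac12,1)$ is the solution $z$ of $\tau\langle p,(v-ze)_+\rangle=(1-\tau)\langle p,(ze-v)_+\rangle$. Take $p_t(1)=\frac12$ and $p_t(2):p_t(3)=(1-\tau)(1+t):\tau(1-t)$. With $M_t=\tau p_t(2)+(1-\tau)p_t(3)$, one finds $\alpha_t=\frac{1-\tau}{1-\tau+2M_t}$ and $\beta_t=\frac{\tau}{\tau+2M_t}$.

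**Lemma 2.** *A piecewise affine semialgebraic risk measure has either fixed kinks or a sliding kink, and not both.*

*Proof.* With fixed kinks, the breakpoints of $x\mapsto\chi(w+xe_1,p)$ lie in a finite set independent of $p$. This excludes (1).

Now fix $n$. Each $\mathcal P(p)$ is a polytope, and the set of pairs $(p,q)$ with $q$ a vertex of $\mathcal P(p)$ is semialgebraic with finite fibres. By cell decomposition, $\mathbb S^n$ splits into finitely many connected semialgebraic pieces on which the vertices are distinct continuous semialgebraic functions $q_i(p)$. After refining, the set of pairs $\{i,j\}$ that span an edge is constant on each piece. For each such pair let $\nu(p)$ be the Euclidean unit vector along $q_i(p)-q_j(p)$.

Suppose that, for every $n$, each $\nu$ is constant on its piece. Off the finitely many hyperplanes $\nu^\perp$, the maximizing face contains no edge and is therefore a vertex. This vertex is locally constant in $v$, so $\chi$ has fixed kinks.

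Otherwise, some $\nu$ is nonconstant along a semialgebraic path $p(s)$ in one piece. It is then $C^1$ near some $s_0$ with $\nu'(s_0)\ne0$, and $\nu'(s_0)\perp\nu(s_0)$. The vectors whose maximizing face in $\mathcal P(p(s_0))$ is exactly this edge form a nonempty relatively open subset of $\nu(s_0)^\perp$. Choose $w$ in it with $\langle\nu'(s_0),w\rangle\neq0$. Permute coordinates so that $\langle\nu(s_0),e_1\rangle\ne0$.

For $(s,x)$ near $(s_0,0)$, the maximum at $w+xe_1$ is attained by $q_i$ or $q_j$. The two tie at
$$x=t(s):=-\frac{\langle\nu(s),w\rangle}{\langle\nu(s),e_1\rangle}.$$
Since $t(s_0)=0$ and $t'(s_0)\neq0$, we can use $t$ as the parameter. This gives (1). ∎

## 3 Semismooth Newton Methods

Given $v$, select a worst-case distribution at $v$ for every action. Let $T^v_\pi$ be the affine operator obtained from $D_\pi$ by freezing these distributions, and let $T^v=\inf_\pi T^v_\pi$. The methods of [1] define $v_{k+1}$ as the fixed point of
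$$F_k=T^{v_k}\ \ \text{(SNM I)},\qquad F_k=D_{\pi_{k+1}}\ \ \text{(SNM II)},\qquad F_k=T^{v_k}_{\pi_{k+1}}\ \ \text{(SNM III)},$$
where $\pi_{k+1}$ is greedy at $v_k$. All our bounds hold for every way of breaking ties.

Each $F_k$ is a monotone $\gamma$-contraction with $F_kv_k=Dv_k$ and $F_k(v+be)=F_kv+\gamma be$. Hence, for all $v$ and all scalars $b$,
$$\|v_{k+1}-v\|\le\frac{\|F_kv-v\|}{1-\gamma},\qquad F_kv\le v+be\ \Longrightarrow\ v_{k+1}\le v+\frac{b}{1-\gamma}e.\tag{2}$$
The next lemma repeats the monotonicity arguments of [1, 2].

**Lemma 3.** *For $k\ge1$, SNM I satisfies $v_k\le Dv_k\le v_{k+1}\le v^*$, and SNM II satisfies the reverse inequalities. For both methods, $E_1\le\frac{2\gamma}{1-\gamma}E_0$ and $E_{k+1}\le\gamma E_k$ for $k\geq1$.*

*Proof.* For SNM I we have $F_k\le D$. Thus $v_k\le Dv_k$, and so $v_k\le v^*$, for $k\ge1$. Iterating $F_k$ from $v_k$ gives $Dv_k=F_kv_k\le v_{k+1}$. For SNM II we have $F_k\ge D$, and all inequalities reverse. In both cases $E_{k+1}\le\|Dv_k-v^*\|\le\gamma E_k$. Finally, $F_0v_0=Dv_0$ gives $\|F_0v^*-v^*\|\le2\gamma E_0$, and (2) applies. ∎

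We call $\chi$ *stable* if the directional derivative
$$\chi'(v,p;u)=\max_{q\in\partial\chi(v,p)}\langle q,u\rangle$$
is continuous in $p$ for all $v$ and $u$. Equivalently, $\partial\chi(v,p)$ is Hausdorff continuous in $p$. Fixed kinks imply stability, since $\chi'(v,p;u)$ is then a difference quotient with a step independent of $p$.

**Theorem 4.** *If $\chi$ is stable, all three methods converge locally Q-superlinearly on every MDP.*

*Proof.* Consider a vector $v$, an action $(g,p)\in\mathcal A(i)$ and $q\in\partial\chi(v,p)$. Put
$$\Delta=g+\gamma\chi(v^*,p)-v^*(i)\ge0,\qquad b=\chi(v^*,p)-\langle q,v^*\rangle\ge0 .$$
For the three operators $F$ built at $v$, the entry $(Fv^*-v^*)(i)$ equals $\inf(\Delta-\gamma b)$, $\Delta$ and $\Delta-\gamma b$, respectively. The infimum is over all actions, and the other two expressions use a greedy action. Also $\min\Delta=0$. By (2), it suffices to show that $b$ is $o(\|v-v^*\|)$ uniformly over all actions, and that $\Delta$ is $o(\|v-v^*\|)$ uniformly over greedy ones.

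By compactness, it is enough to treat sequences $v^{(j)}=v^*+s_ju_j$ with $s_j\downarrow0$, $\|u_j\|=1$, $u_j\to u$ and $(g_j,p_j)\to(\bar g,\bar p)$. The difference quotients of $\chi$ at $v^*$ along $u$ decrease to a continuous function of $p$. By Dini's theorem they converge uniformly. Since $\chi$ is 1-Lipschitz in $v$,
$$\chi(v^*+\theta s_ju_j,p_j)=\chi(v^*,p_j)+\theta s_j\chi'(v^*,\bar p;u)+o(s_j),\qquad\theta=1,2.\tag{3}$$
The same holds with $\bar p$ in place of $p_j$. Writing $v^*=2v^{(j)}-(v^*+2s_ju_j)$ gives
$$b_j\le\chi(v^*,p_j)-2\chi(v^{(j)},p_j)+\chi(v^*+2s_ju_j,p_j)=o(s_j).$$
If the actions are greedy, their limit has $\Delta=0$. Inserting (3) into $g_j+\gamma\chi(v^{(j)},p_j)\le\bar g+\gamma\chi(v^{(j)},\bar p)$ then gives $\Delta_j=o(s_j)$. ∎

For fixed kinks there are bounds that are uniform over instances. The second has the form familiar from Newton's method for scalar convex equations; compare [13].

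**Theorem 5.** *Let $\chi$ have fixed kinks.*

*(i) SNM I reaches $v^*$ within a number of iterations that depends only on $\chi$ and $n$.*

*(ii) SNM II achieves $E_k\le\varepsilon E_0$ within $O(\log\frac1\varepsilon/\log\log\frac1\varepsilon)$ iterations as $\varepsilon\to0$. The constant depends only on $\chi$, $n$ and $\gamma$.*

*Proof.* (i) The set $\partial\chi(v,p)$ is the convex hull of the gradients on the cells containing $v$. It therefore depends on $v$ only through the sign pattern of $v$ in the arrangement. If there are $N$ patterns, two iterates $v_k,v_j$ with $k<j\le N$ share one.

Then $T^{v_k}v_j=Dv_j\ge v_j$, so $v_{k+1}\ge v_j$. Lemma 3 gives $v_j\ge v_{k+1}$. Hence $v_j=T^{v_k}v_j=Dv_j$.

(ii) Fix $\eta\in(0,1)$. For each $k\ge1$ choose a cell containing $v_k$. On this cell, $D_{\pi_{k+1}}$ is affine with linear part $\gamma P_k$, where $P_k$ is stochastic. Colour $k$ by the cell and by the entries of $P_k$ rounded down to multiples of $\eta/n$. There are $O(\eta^{-n^2})$ colours.

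Let $k<j$ have the same colour. Since $D_{\pi_{k+1}}v_k\le D_{\pi_{j+1}}v_k$,
$$D_{\pi_{k+1}}v_j\le D_{\pi_{j+1}}v_j+\gamma(P_k-P_j)(v_j-v_k)\le v_j+\eta E_ke .$$
By (2) and Lemma 3, $E_{k+1}\le(\gamma^{j-k}+\frac\eta{1-\gamma})E_k$.

Thus $E_{k+1}\le\frac{2\eta}{1-\gamma}E_k$, except possibly for the last $\lceil\log\eta/\log\gamma\rceil$ indices of each colour. Take $L=\log(1/\varepsilon)$ and $\eta=L^{-1/(2n^2)}$. There are $O(\sqrt L\log L)$ exceptional indices, at which the error does not increase. A further $O(L/\log L)$ indices give the required reduction. ∎

## 4 Building Blocks for the Lower Bounds

We build MDPs around a reference vector $\bar v$, which will turn out to be $v^*$. The states are *nodes* and *relays*. Nodes have pairwise distinct reference values, and we write $y_i=v(i)-\bar v(i)$ for them. Relays may have any reference value.

A relay has a single action, supported on two nodes $j\neq j'$. The function $s\mapsto\chi((1,0),(s,1-s))$ is continuous and takes the values 0 and 1. By coherence and law invariance, for any weight $\omega\in[0,1]$ we can choose the relay's distribution so that $\chi(v,p)=\omega v(j)+(1-\omega)v(j')$ near $\bar v$. With a suitable cost, the relay's Bellman equation reads
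$$v(\text{relay})-\bar v(\text{relay})=\gamma[\omega y_j+(1-\omega)y_{j'}].\tag{4}$$

A vector is *consistent* if it satisfies (4) at all relays. We start from consistent vectors. All three methods preserve consistency as long as the iterates stay near $\bar v$, so we only need to track $y$.

**Lemma 6.** *Let $\chi$ have a sliding kink. Put $\kappa=(\beta_0-\alpha_0)/8$ and let $\mu\in\{0,\kappa\}$. Let $i$ be a node, let $j\ne j'$ be nodes, and call $x=y_j-y_{j'}$ the gap of $i$.*

*Using $d$ relays, one can define actions $a(t,c)$ at $i$, for $t$ near 0 and $c\in\mathbb R$, that depend continuously on $(t,c)$ and satisfy*
$$g+\gamma\chi(v,p)-\bar v(i)=\Gamma\Big[\frac{y_j+y_{j'}}2+c+\max\{\sigma_t^-(x-t),\ \sigma_t^+(x-t)\}\Big]\tag{5}$$
*for all consistent $v$ in a fixed neighbourhood of $\bar v$. Here $\sigma_t^\pm\to\mu\pm\kappa$ as $t\to0$.*

*Freezing the worst-case distribution at such a vector, with gap $\hat x$, replaces the maximum by $\sigma(x-t)$ for some $\sigma\in[\sigma_t^-,\sigma_t^+]$. One has $\sigma=\sigma_t^-$ if $\hat x<t$, and $\sigma=\sigma_t^+$ if $\hat x>t$.*

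*Proof.* Let $\omega=\frac12+\mu-\frac{\alpha_0+\beta_0}8\in[\frac14,\frac12]$. Give the relays the reference values $w$. Give the first relay the weight $\omega+\frac14$ and the others the weight $\omega$. At a consistent vector their values are
$$w+\gamma[\omega y_j+(1-\omega)y_{j'}]e+\tfrac\gamma4xe_1 .$$
Let $a(t,c)$ move to the relays with distribution $p_{\gamma t/4}$. Then (1) gives (5), with
$$\sigma^-_t=\omega-\tfrac12+\tfrac14\alpha_{\gamma t/4},\qquad\sigma^+_t=\omega-\tfrac12+\tfrac14\beta_{\gamma t/4},$$
once the cost is chosen to produce the constant $c$. A frozen distribution gives an affine minorant that is exact at the point of freezing. This proves the last assertion. ∎

For small $t$ we have $|\sigma_t^\pm|\le\frac12$. The right-hand side of (5) and its frozen versions then define $\Gamma$-contractions in $y$.

A single node has a kink of strength only $\kappa$. To amplify it, we arrange nodes on a path $-\ell,\dots,\ell$. For $i\ne0$, let $i^-$ be the neighbour closer to 0 and $i^+$ the other neighbour, with $i^+=i$ at the two ends. Write
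$$x_i(y)=y_{i^-}-y_{i^+},\qquad m_i(y)=\tfrac12(y_{i^-}+y_{i^+}).$$
The next lemma gives the shape that the error will have at every iteration, up to scaling and reflection.

**Lemma 7.** *Let $\kappa\in(0,\frac18]$, $\varrho=\frac{1-2\kappa}{1+2\kappa}$ and $\lambda=\gamma^{4/\kappa^3}$. Let $\ell$ be the least positive integer with $\varrho^\ell\le1-\Gamma$. There are numbers $X_i=X_{-i}>0$, a number $z\in(\lambda,1)$ and a vector $Y\neq0$ such that $Y_0=\Gamma(Y_1+Y_{-1})/2$ and*
$$x_i(Y)<X_i,\qquad Y_i=\Gamma[m_i(Y)+\kappa(2X_i-x_i(Y))]\qquad(i>0),\tag{6}$$
$$x_i(Y)=zX_i,\qquad Y_i=\Gamma[m_i(Y)+\kappa x_i(Y)]\qquad(i<0).\tag{7}$$

*Proof.* Define $A$ and $B$ on $\{0,\dots,\ell\}$ by $A_0=B_0=1$ and
$$A_i=\Gamma[m_i(A)+\kappa x_i(A)],\qquad B_i=\Gamma[m_i(B)-\kappa x_i(B)].$$
Then $A_i=\mathbb E_i\Gamma^H$, where $H$ is the hitting time of 0 for the walk that moves to $i^-$ with probability $\frac12+\kappa$ and to $i^+$ otherwise. The same holds for $B$ with probability $\frac12-\kappa$.

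Both sequences are positive and strictly decreasing, so their gaps are positive. Put $X_i=x_i(A)$. Since $A$ is a supersolution of the equation for $B$, we have $A\ge B$.

The first walk has drift at most $-2\kappa$, so $\mathbb E_1H\le1/(2\kappa)$. Therefore
$$1-\Gamma A_1\le(1-\Gamma)(1+\mathbb E_1H)\le(1-\Gamma)/\kappa .$$

For the second walk, $\varrho^i$ is harmonic at $0<i<\ell$, and its one-step mean at $\ell$ is $(1+2\kappa)\varrho^\ell$. As $\varrho^\ell\le1-\Gamma$, the sequence $\varrho^i+2\kappa$ is a supersolution of the equation for $B$. Hence $B_1\le\varrho+2\kappa\le1-\kappa$, and
$$A_1-B_1=\Gamma\big[2\kappa+(\tfrac12-\kappa)A_{1^+}-(\tfrac12+\kappa)B_{1^+}\big]\ge2\kappa\Gamma(1-B_{1})\ge2\kappa^2\Gamma .$$

Set $Y_i=A_i-(1-z)B_i$ for $i\ge0$ and $Y_i=zA_{-i}$ for $i\le0$. Both formulas give $Y_0=z$, and (6) and (7) hold for every $z<1$. The equation at node 0 determines $z$:
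$$1<\frac1z=1+\frac{2(1-\Gamma A_1)}{\Gamma(A_1-B_1)}\le1+\frac{1-\Gamma}{\kappa^3\Gamma^2}<1+\frac{\Gamma^{-2}-1}{\kappa^3}\le\Gamma^{-2/\kappa^3}=\frac1\lambda .$$
The last inequality is Bernoulli's. ∎

We call the half of the path that obeys (6) *holding*, and the half that obeys (7) *resting*. The holding half keeps the error from collapsing. In the next section the two halves exchange roles at every iteration.

## 5 SNM I and SNM II

**Theorem 8.** *Let $\chi$ have a sliding kink. There is a constant $C\geq1$, depending only on $\chi$, with the following property. For every $\gamma\in(0,1)$ and each of SNM I and SNM II, there are an MDP and an initial vector $v_0\ne v^*$ such that*
$$E_k\ge\tfrac12\gamma^{Ck}E_0\qquad\text{for all }k\ge0.\tag{8}$$
*The MDP has at most $C\log\frac2{1-\gamma}$ states, countable compact action sets and a unique optimal policy.*

*For every $N$, (8) holds for $k\le N$ on a finite MDP with the same states and at most $N+2$ actions per state.*

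*Proof.* **The instances.** Use the path of Lemma 7, with $\kappa$ from Lemma 6. Node 0 has one action, which leads to a relay of weight $\frac12$ on the nodes $\pm1$. Its equation is $y_0=\Gamma(y_1+y_{-1})/2$. At each node $i\ne0$, apply Lemma 6 with $\mu=0$ and $(j,j')=(i^-,i^+)$. This uses $2\ell(d+1)+2=O(\log\frac2{1-\gamma})$ states.

Let $\delta>0$ be small and let $k_0$ be large. Define
$$K_i=\{0\}\cup\{\lambda^kX_i:\ k\ge k_0,\ k\text{ even if }i>0,\ k\text{ odd if }i<0\}.$$
Node $i$ gets the actions $a(t,(1-\delta)\kappa t)$, with $t\in-K_i$ for SNM I and $t\in K_i$ for SNM II.

Given $\delta$, choose $k_0$ so that $|\sigma_t^\pm\mp\kappa|\le\delta^2\kappa$ for all these actions. All deviations below are $O(\lambda^{k_0})$, so a large $k_0$ also keeps them in the range of Lemma 6. Constants in $O(\cdot)$ may depend on $\chi$ and $\gamma$, but not on $\delta$, $k_0$ or $k$.

Let $f_t(x)$ be the sum of the last two terms in the bracket of (5). Then
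$$f_t(x)=(1-\delta)\kappa x+(1+O(\delta))\,\kappa\,\psi(x-t),\qquad\psi(\xi)=\delta\xi_++2\xi_-.\tag{9}$$
In particular $f_0(0)=0$, and $f_t(0)>0$ for $t\ne0$. Hence $v^*=\bar v$, and the optimal policy is unique.

Let $Y^k=Y$ for even $k$, and let $Y^k$ be the mirror image of $Y$ for odd $k$. Number the iterates from $k_0$. We prove by induction that
$$\|y^k\pm\lambda^kY^k\|\le\sqrt\delta\,\lambda^k,\tag{10}$$
with the plus sign for SNM I and the minus sign for SNM II. Choose the initial vector so that the left side is zero.

By contraction, it suffices to show that $\mp\lambda^{k+1}Y^{k+1}$ solves the equations for $y^{k+1}$ up to a residual $O(\delta\lambda^k)$. The equation at node 0 holds exactly. Below, "holding" and "resting" refer to $Y^k$.

**SNM I.** Change the signs of $y$, of the gaps and of $t$. The infimum over actions becomes a supremum over $t\in K_i$. The frozen action $t$ contributes
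$$L_t(x)=(1-\delta)\kappa t+\sigma(x-t).$$
If $\hat x$ is the current gap, then $\sigma=\kappa+O(\delta^2)$ for $t>\hat x$, and $\sigma=-\kappa+O(\delta^2)$ for $t<\hat x$. In all cases $|\sigma|\le(1+\delta^2)\kappa$.

Let $x$ be the gap of $\lambda^{k+1}Y^{k+1}$. If $t>\hat x$, then $\sigma\ge(1-\delta)\kappa$. So, however large $t$ is,
$$L_t(x)\le\sigma x\le\kappa x+O(\delta\lambda^k).\tag{11}$$

At a resting node, put $t_1=\lambda^{k+1}X_i\in K_i$. By (7) and (10), $t_1<\hat x<\lambda^{k-1}X_i$. By (6), $x<t_1$. The actions $t\le t_1$ give $\kappa(2t-x)+O(\delta\lambda^k)$, and the others obey (11). The supremum is therefore $\kappa(2t_1-x)+O(\delta\lambda^k)$, which matches (6).

At a holding node, $\hat x<\lambda^kX_i$ and $x=\lambda^{k+1}zX_i>\lambda^{k+2}X_i$. The actions $t\ge\lambda^kX_i$ obey (11), and $t=\lambda^kX_i$ gives $\kappa x+O(\delta\lambda^k)$. The remaining actions have $t<x$, so they give at most $\kappa t+(1+\delta^2)\kappa(x-t)$. The supremum is therefore $\kappa x+O(\delta\lambda^k)$, which matches (7).

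**SNM II.** By (9), a greedy action at the current gap $\hat x$ minimizes $\psi(\hat x-t)$ up to a factor $1+O(\delta)$.

At a resting node, $\hat x=(zX_i+O(\sqrt\delta))\lambda^k$. The action $t_1=\lambda^{k+1}X_i$ gives $\psi=\delta(\hat x-t_1)$. Smaller actions give at least $\delta(\hat x-\lambda^2t_1)$, and larger ones give at least $2(\lambda^{k-1}X_i-\hat x)$. Both exceed the first value by a factor bounded away from one. So $t_1$ is selected when $\delta$ is small.

At a holding node, $|\hat x|=O(\lambda^k)$, and $\lambda^kX_i-\hat x_+$ is at least a fixed positive multiple of $\lambda^k$. For $t\ge\lambda^kX_i$,
$$\psi(\hat x-t)-\psi(\hat x)\ge2(\lambda^kX_i-\hat x_+)-\delta\hat x_+ .$$
Since $\psi(\hat x)=O(\lambda^k)$, these actions all lose to $t=0$. The selected action thus has $0\le t\le\lambda^{k+2}X_i$.

Now evaluate the selected actions at the gaps $x$ of $\lambda^{k+1}Y^{k+1}$. At a resting node $x<t_1$, so $f_{t_1}(x)=\kappa(2t_1-x)+O(\delta\lambda^k)$. At a holding node $x>t$, so $f_t(x)=\kappa x+O(\delta\lambda^k)$. These match (6) and (7).

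**Conclusion.** The induction (10) holds for small $\delta$. By (4), the norm of the error is attained at a node. Also $\|Y^k\|=\|Y\|$ for all $k$. After renumbering the iterates from zero, (10) gives $E_k\ge\frac12\lambda^kE_0$. This is (8) for any $C\ge4/\kappa^3$.

The first $N$ steps of the argument remain valid if we keep only $t=0$ and the actions with $k_0\le k\le k_0+N$. This proves the statement on finite MDPs. ∎

Value iteration satisfies $E_k\le\gamma^kE_0$. Up to the factor $\frac12$, a complete risk-neutral solve or an exact risk-averse policy evaluation therefore gains no more on these instances than $C$ applications of $D$ are guaranteed to gain.

## 6 SNM III

SNM III lacks the monotonicity of Lemma 3, and a sliding kink can destroy its convergence.

**Theorem 9.** *Let $\chi$ have a sliding kink. There are $n$ and $\gamma_0<1$ such that, for every $\gamma\in[\gamma_0,1)$, some MDP with $n$ states, countable compact action sets and a unique optimal policy has an SNM III orbit of period four in every neighbourhood of $v^*$.*

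*Proof.* Take nodes $j\in\mathbb Z/L\mathbb Z$ with $L\geq 3$, and put $\vartheta=2\pi/L$. At node $j$ apply Lemma 6 with $\mu=\kappa$ and gap $y_{j+1}-y_{j-1}$. Thus $\sigma_t^-\to0$ and $\sigma_t^+\to2\kappa$. Define
$$Y_j^k=\cos(j\vartheta+k\pi/2+\vartheta_0),\qquad b=\frac{1-\Gamma\cos\vartheta}{2\Gamma\sin\vartheta}>0 .$$
The gaps of $Y^k$ are $X^k_j=2\sin\vartheta\,Y_j^{k+1}$, and therefore
$$Y_j^{k+1}=\Gamma\big[\tfrac12(Y^{k+1}_{j+1}+Y^{k+1}_{j-1})+bX_j^k\big].\tag{12}$$
As $\gamma\to1$, $b$ tends to $\frac12\tan(\vartheta/2)$. Choose $L$ and then $\gamma_0$ so that $b\le\kappa$ for $\gamma\geq\gamma_0$.

Choose $\vartheta_0$ so that each $|\tan(j\vartheta+\vartheta_0)|$ is finite, nonzero and not an integer power of 2. For fixed $j$, the numbers $2^{-r}X_j^k$, with $r\ge r_0$ and $0\le k\le3$, are then distinct and nonzero. Together with 0 they form a set $\Xi_j$. There is $c_0>0$, independent of $r_0$, such that
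$$|\xi-\xi'|\ge c_0\max\{|\xi|,|\xi'|\}\qquad\text{for distinct }\xi,\xi'\in\Xi_j.\tag{13}$$

Let $\delta>0$ be small. For $\xi=2^{-r}X_j^k$, give node $j$ the action $a(t,c)$ with
$$t=\xi+\delta|\xi|,\qquad c=b\xi-\sigma_t^-\big(2^{-r}X_j^{k+1}-t\big).$$
For $\xi=0$, give it $a(0,0)$. Take $r_0$ so large that all $\sigma^\pm_t$ are within $\delta$ of their limits and Lemma 6 applies to all vectors $2^{-r}Y^k$. Then $c=bt+O(\delta|\xi|)$.

Let $f_\xi$ be the sum of the last two terms in the bracket of (5). For $\delta\le b/2$,
$$f_\xi(x)-bx\ge\tfrac b2|x-\xi|-O(\delta|\xi|),\qquad f_\xi(\xi)-b\xi=O(\delta|\xi|).$$
By (13), for small $\delta$ the unique greedy action at a gap $\xi\in\Xi_j$ is the one attached to $\xi$. The case $\xi=0$ shows that $v^*=\bar v$ and that the optimal policy is unique.

At $y=2^{-r}Y^k$, each gap lies strictly below the kink of its greedy action, so the frozen slope is $\sigma_t^-$. By (12) and the choice of $c$, the vector $2^{-r}Y^{k+1}$ solves the Newton system exactly. Since $Y^{k+4}=Y^k$ and $Y^{k+2}=-Y^k$, every $r\ge r_0$ gives an orbit of period four. ∎

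## 7 Beyond Piecewise Affine Risk Measures

A rounded kink also prevents superlinear convergence, provided it can be reproduced at every scale. We say that $\chi$ has a *scalable kink* if there are $w\in\mathbb R^d$, $u\in[0,1]^d$, $\alpha<\beta$ and $K>1$ with the following property. For every small $t>0$ there is $p_t$ such that all subgradients of
$$\phi_t(x)=\chi(w+xu,p_t)$$
are at most $\alpha$ at $x=t$ and at least $\beta$ at $x=Kt$.

**Lemma 10.** *Let $\chi$ have a scalable kink. For every $\gamma$ and each of the three methods, there are $c>0$ and an MDP with $d+2$ states on which $E_{k+1}\ge cE_k>0$ for all $k$, from initial vectors arbitrarily close to $v^*$.*

*Proof.* Take a main node with deviation $y$, and an absorbing node with deviation 0. Add $d$ relays on these nodes, with weights $u$ and reference values $w$. Put $x=\gamma y$. An action of the main node that moves to the relays with distribution $p$ has the equation
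$$x=\text{const}+\Gamma\chi(w+xu,p),$$
where the cost sets the constant freely.

**SNM II and SNM III.** Put $\bar\alpha=1-\Gamma\alpha$ and $\bar\beta=1-\Gamma\beta$, so that $\bar\alpha>\bar\beta>0$. Choose $\lambda>0$ with $\bar\alpha(1-2\lambda)>\bar\beta+2K\lambda$. Let $t_k=t_0\lambda^k$ with $t_0$ small, and choose $x_k\in[t_k/2,t_k]$ where $\phi_{t_k}$ is differentiable.

Action $k$ uses $p_{t_k}$. Its residual $R_k(x)=x-\Gamma\phi_{t_k}(x)-\text{const}$ is concave and increasing, with slopes at most 1. The slopes are at least $\bar\alpha$ up to $t_k$, and at most $\bar\beta$ beyond $Kt_k$.

For SNM II, choose the constant so that $R_k(x_{k+1})=0$. For SNM III, choose it so that the tangent at $x_k$ vanishes at $x_{k+1}$. In both cases the root of $R_k$ lies in $[x_{k+1},x_k]$, and
$$R_k(x_k)\ge\bar\alpha(1-2\lambda)x_k,\qquad R_j(x_k)\le\begin{cases}0,&j<k,\\ Kt_j+\bar\beta x_k\le(\bar\beta+2K\lambda)x_k,&j>k.\end{cases}$$
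Take the closure of this set of actions. The added actions obey the last bound. Since $\sup_kR_k(0)=0$, the solution is $x=0$. The greedy action maximizes the residual, so it is action $k$ at $x_k$. The iterates are therefore the $x_k$, and $x_{k+1}\ge\lambda x_k/2$. We may start at any $x_k$.

**SNM I.** Use the weights $e-u$ instead. Allow every $p\in\mathbb S^d$, with the cost for which $x=0$ solves its equation. The function
$$\tilde\phi_t(x)=\chi(w+x(e-u),p_t)=x+\phi_t(-x)$$
has slopes at most $1-\beta$ at $-Kt$, and at least $1-\alpha$ on $[-t,0]$. Any supporting line at $-Kt$ therefore lies at least $(\beta-\alpha)t$ below $\tilde\phi_t$ at 0.

Given a small $x_k<0$, apply this with $t=|x_k|/K$. Since $T^{v_k}\le T^{v_k}_\pi$ for every $\pi$, we obtain $x_{k+1}\le-\Gamma(\beta-\alpha)|x_k|/K$. By Lemma 3, the iterates stay small if $x_0$ is small. ∎

**Theorem 11.** *Let $\chi$ be semialgebraic. Fix $\gamma\in(0,1)$ and any one of the three methods. The method converges locally Q-superlinearly on every MDP with finitely many states and compact action sets if and only if $\chi$ is stable.*

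*Proof.* By Theorem 4 and Lemma 10, it suffices to find a scalable kink when $\chi'(w,\cdot\,;u)$ is discontinuous at some $\bar p$. Scaling $u$ and adding a multiple of $e$, we may assume $u\in[0,1]^d$.

The derivative is an infimum of continuous functions of $p$, so it is upper semicontinuous. Hence there is $\sigma_0<\sigma_1:=\chi'(w,\bar p;u)$ such that $\bar p$ lies in the closure of $\{p:\chi'(w,p;u)<\sigma_0\}$. The curve selection lemma gives a semialgebraic curve $p(s)$ in this set that tends to $\bar p$ as $s\downarrow0$.

For $\sigma\in(\sigma_0,\sigma_1)$, let $x_\sigma(s)$ be the smallest minimizer of $\chi(w+xu,p(s))-\sigma x$ over $x\ge0$. This convex function initially decreases. For each fixed $x>0$ and small $s$, its value at $x$ exceeds its value at 0. Thus $x_\sigma(s)$ exists for small $s$, is positive, and tends to 0.

Being semialgebraic, $x_\sigma$ is continuous for small $s$ and asymptotic to $c_\sigma s^{r_\sigma}$, with $c_\sigma>0$ and $r_\sigma$ rational. There are uncountably many $\sigma$, so two values $\alpha<\beta$ share an exponent. Then $x_\beta/x_\alpha$ is bounded near 0.

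Given a small $t$, choose a small $s$ with $x_\alpha(s)=2t$, and put $p_t=p(s)$. Any $K>1$ larger than twice the bound on $x_\beta/x_\alpha$ has the required property. ∎

Lemma 10 does not need semialgebraicity. Suppose that, after subtracting constants, $\chi(w+t\xi e_1,p_t)/t$ converges pointwise on $\xi>0$ to a function that is not affine. Subgradients of convex functions converge wherever the limit is differentiable, so $\chi$ has a scalable kink. This covers two more standard families.

*Mean-semideviation of order $r\ge1$* replaces the mean of $(v-\langle p,v\rangle e)_+$ by its $L^r(p)$ norm. Take $w=(1,1,0)$ and $p_t=(\frac{1-t}2,\frac{1-t}2,t)$. Then $(\chi-1)/t$ tends to
$$\tfrac\xi2-1+c\big[\tfrac12(1+\tfrac\xi2)^r+\tfrac12(1-\tfrac\xi2)_+^r\big]^{1/r},$$
whose slopes at 0 and at infinity differ.

*Entropic Value at Risk* is $\chi(v,p)=\inf_{s>0}s\log(\langle p,\exp(v/s)\rangle/\zeta)$ with $\zeta\in(0,1)$. It is continuous in $p$, being concave and upper semicontinuous on a simplex. Take $w=(0,0,1)$, $p_t(1)=\zeta$ and $p_t(3)=\exp(-1/t)$. Then
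$$\chi/t=\inf_{s>0}s\log\big[\exp(\xi/s)+p_t(2)/\zeta+\zeta^{-1}\exp((1/s-1)/t)\big].$$
The last term tends to zero for $s>1$, and it forces a value above $(1-s)/t$ for $s<1$. Without it, the objective increases in $s$. The limit is thus $\log(\exp(\xi)+(1-\zeta)/\zeta)$, which is not affine.

## 8 Computational Considerations

Our examples are compatible with the local results of [1], whose neighbourhoods shrink as actions are added. To state the consequence for finite MDPs, let $N_{\rm I}(n,\gamma,\varepsilon)$ and $N_{\rm II}(n,\gamma,\varepsilon)$ be the worst-case numbers of iterations needed to achieve $E_k\le\varepsilon E_0$. The worst case is over all finite MDPs with $n$ states, all initial vectors and all ways of breaking ties.

**Corollary 12.** *Let $\chi$ be piecewise affine and semialgebraic. Exactly one of the following holds.*

*(a) The measure has fixed kinks. For all $n$ and $\gamma$, as $\varepsilon\to0$,*
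$$N_{\rm I}=O(1),\qquad N_{\rm II}=O\big(\log\tfrac1\varepsilon\big/\log\log\tfrac1\varepsilon\big).$$

*(b) The measure has a sliding kink. With $C$ from Theorem 8, for all $\gamma$, all $n\ge C\log\frac2{1-\gamma}$ and all $\varepsilon\in(0,\frac12)$,*
$$\frac{\log\frac1{2\varepsilon}}{C\log\frac1\gamma}\ \le\ N_{\rm I},\,N_{\rm II}\ \le\ 1+\frac{\log\frac2{(1-\gamma)\varepsilon}}{\log\frac1\gamma}.$$

*Proof.* Combine Lemmas 2 and 3 with Theorems 5 and 8. To reach exactly $n$ states, add absorbing states with zero initial error. ∎

The logarithmic number of states in Theorem 8 cannot be reduced in general.

**Proposition 13.** *Suppose that $p/K\le q\le Kp$ for all $p$ and all $q\in\mathcal P(p)$. On every MDP with $n$ states, SNM I and SNM II satisfy*
$$E_{k+1}\le(1-K^{-4n}+o(1))E_k\qquad(k\to\infty).$$

*Proof.* For a stochastic matrix $P$ write $G(P)=(I-\gamma P)^{-1}$. By the matrix-forest theorem [15], each entry of $G(P)$ is a ratio of two polynomials in the off-diagonal entries of $P$, with nonnegative coefficients and degree at most $n-1$. If $P$ and $Q$ are both within a factor $K$ of the same nominal kernel, it follows that $G(P)\ge K^{-4n}G(Q)$.

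For SNM I, let $k\ge1$, take any policy $\pi$, and put $h=D_\pi v_k-v_k\ge0$. Let $P$ be its frozen kernel, and let $Q$ be a worst-case kernel for $\pi$ at $v^\pi$. The fixed point of $T_\pi^{v_k}$ is $v_k+G(P)h$, while convexity gives $v^*-v_k\le v^\pi-v_k\le G(Q)h$. Taking the infimum over $\pi$ yields $v_{k+1}-v_k\ge K^{-4n}(v^*-v_k)$.

For SNM II, it suffices to treat subsequences along which $\pi_{k+1}$ converges. The limit $\bar\pi$ is optimal. Let $P_k$ be a worst-case kernel for $\pi_{k+1}$ at $v_{k+1}$, and let $Q_k$ be one for $\bar\pi$ at $v_k$. With $h_k=v_k-Dv_k\ge0$, convexity gives
$$v_k-v_{k+1}\ge G(P_k)h_k,\qquad v_k-v^*\le G(Q_k)h_k .$$
Along a further subsequence, $P_k$ and $Q_k$ converge to kernels within a factor $K$ of the nominal kernel of $\bar\pi$. Since $\|h_k\|\le2E_k$, we get $v_k-v_{k+1}\ge K^{-4n}(v_k-v^*)-o(E_k)e$. ∎

The hypothesis holds for expectiles with $K=\tau/(1-\tau)$, and for mean-semideviation with $c<1$ and $K=1/(1-c)$. For these measures, (8) can hold for all $k$ only if $K^{-4n}\le1-\gamma^C\le C(1-\gamma)$. This requires $n=\Omega(\log\frac1{1-\gamma})$ as $\gamma\to1$, matching Theorem 8.

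## 9 Conclusions & Future Work

CVaR, mean-semideviation and expectiles are all piecewise affine, so the local theory for finite action sets treats them alike. With many actions they behave differently. CVaR retains the superlinear convergence of the risk-neutral case. For the other two, SNM I and SNM II improve on the guaranteed rate of value iteration by at most a constant factor in the worst case, and SNM III can cycle arbitrarily near the solution.

We have not optimized the constant $C$, and the lower bounds use specially chosen initial vectors. For rounded kinks, such as that of Entropic Value at Risk, we proved only a linear lower bound with an unspecified rate. Whether the rate $\gamma^{C}$ also occurs there remains open.
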